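# Which Weighted Constraint Problems are NPO-Complete under Neighborhood Transformations? A Characterization Assuming NP ⊄ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighborhood transformation places the solutions of one optimization problem among the best solutions of another, in the same order and with efficient translation in both directions. Armstrong and Jacobson proved that MAX Weighted Boolean SAT (MWBS), MAX Clause Weighted SAT (MCWS), and Zero-One Integer Programming (ZOIP) are NPO-complete under these transformations, and asked what makes a problem complete. This paper considers all problems of maximizing a nonnegatively weighted sum of hard and soft constraints from a fixed language over a finite domain. Such a problem is complete if it has a *selector*, an instance whose three best solutions form a one-in-three pattern and do not all have the same value. Unless NP ⊆ P/poly, no other problem of this kind is complete. The criterion is decidable for finite languages. The consequence for local search is also made quantitative. For weighted MAX $k$-SAT with fixed $k\ge3$, some polynomially computable neighborhood function leaves at most a fraction $1-2^{2-k}+o(1)$ of the assignments as non-global local optima. The constant cannot be lowered unless NP = RP.

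**Subject Classification:** analysis of algorithms, computational complexity

**Key words:** Local search, Neighborhood transformations, NPO-completeness, Valued constraint satisfaction

## 1. Introduction

A local search algorithm replaces its current solution by a better neighbor for as long as one exists. It may stop at an *L-local*, that is, a local optimum that is not globally optimal. A good neighborhood function should therefore be searchable in polynomial time and have few L-locals. Such a function is called *stable* when the number of L-locals is polynomially bounded.

Armstrong and Jacobson (2006) introduced neighborhood transformations to compare problems in this respect. They proved that every problem in NPO transforms to each of MWBS, MCWS, and ZOIP, so that a stable neighborhood function for one of the three would yield one for all of NPO. Armstrong (2002) added further problems, including weighted independent set. Armstrong and Jacobson closed with two goals. One was to identify the properties that make a problem complete. The other was to find a large family in which every NP-hard problem is complete.

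This paper meets both goals, under standard complexity assumptions, for weighted constraint problems. Each such problem MAX($\Gamma$) is specified by a set $\Gamma$ of permitted constraints over a finite domain. The set may be infinite and may mix hard and soft constraints, so MWBS, MCWS, and ZOIP are special cases. The main result is that, unless NP ⊆ P/poly, *MAX($\Gamma$) is complete if and only if $\Gamma$ has a selector.* The "if" direction is unconditional and contains the completeness theorems of Armstrong and Jacobson. The "only if" direction applies to arbitrary neighborhood transformations, however they encode solutions. Its assumption holds unless the polynomial hierarchy collapses (Karp and Lipton, 1980).

For two families of finite languages the criterion becomes explicit, and P ≠ NP is the only assumption needed. A rigid language with only finite values gives a complete problem exactly when it gives an NP-hard one. On the Boolean domain, the only NP-hard exceptions have constant objective functions or are invariant under complementation.

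The paper also determines how many L-locals are unavoidable. Unless NP = RP, the best worst-case fraction of L-locals for weighted MAX $k$-SAT is asymptotically $1-2^{2-k}$, which is one half for $k=3$. Under the same assumption, no fraction below one can be guaranteed for MWBS, MCWS, or ZOIP.

The closest related research classifies finite languages by polynomial solvability. This was done for the Boolean domain by Cohen et al. (2006) and for finite-valued languages by Thapper and Živný (2016). The general case follows from Kozik and Ochremiak (2015), Kolmogorov et al. (2017), Bulatov (2017), and Zhuk (2020). The reductions in these works need not preserve the number of solutions of each rank, and the resulting boundary is different: weighted MAX CUT is NP-hard but is not complete in the present sense. Gadgets that preserve the number of solutions appear in Creignou et al. (2001). Lagerkvist and Nordh (2019) compare their expressive power with that of ordinary gadgets. Counts of local optima for prescribed neighborhoods are given by Rödl and Tovey (1987) and Hastings (2016), whereas the lower bound here covers every polynomially computable neighborhood function. All results concern the worst case.

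Section 2 gives the definitions, and Section 3 collects the tools. Section 4 proves the characterization and its two explicit forms. Section 5 counts L-locals, and Section 6 concludes.

## 2. Definitions and Background

All problems are maximization problems. A problem in NPO assigns to each instance $I$ a set $\mathrm{SOL}(I)$ of solutions of polynomial length and a rational objective function $m(I,\cdot)$. Instances and solutions can be recognized, and $m$ can be evaluated, in polynomial time. A problem is called NP-hard if computing its optimal value, or reporting that there is no solution, is NP-hard.

A neighborhood function assigns a set $\eta(I,s)\subseteq\mathrm{SOL}(I)$ to each solution $s$. The solution $s$ is a *local optimum* if no member of this set is strictly better. The function is *polynomially computable* if a polynomial time algorithm finds a strictly better neighbor or reports that there is none.

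Following Armstrong and Jacobson (2006), a *neighborhood transformation* from $A$ to $B$ is a pair $(f,q)$ with four properties.

- **(T1)** The map $f$ takes instances of $A$ to instances of $B$ in polynomial time.
- **(T2)** For each $I$, the map $q=q(I,\cdot)$ is an injection from $\mathrm{SOL}_A(I)$ to $\mathrm{SOL}_B(f(I))$. Given $I$, one can compute $q$, test membership in its image, and invert it in polynomial time.
- **(T3)** $m_A(I,s)\ge m_A(I,s')$ if and only if $m_B(f(I),q(s))\ge m_B(f(I),q(s'))$.
- **(T4)** Every solution in the image of $q$ is at least as good as every solution outside it.

A problem $B\in\mathrm{NPO}$ is called *complete* if every problem in NPO has a neighborhood transformation to $B$.

Fix a finite set $D$ of $d\ge2$ *labels*. A *language* $\Gamma$ is a set of functions $\varphi:D^r\to\mathbb Q\cup\{-\infty\}$, where $r$ may vary. If $\Gamma$ is infinite, its functions are given by names that can be recognized in polynomial time, and from which arities and values can be computed in polynomial time.

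**MAX($\Gamma$):** An instance lists a set $V$ of variables and finitely many terms $w\,\varphi(v_1,\dots,v_r)$. Here $\varphi\in\Gamma$, the weight $w\ge0$ is a rational written in binary, and the $v_i\in V$ need not be distinct. A solution is an assignment $V\to D$ under which the function in every term is finite, including terms of weight zero. Its value is the sum of the terms.

Instances are added by joining their lists of terms. A *hard constraint* is a function with values in $\{0,-\infty\}$. Hard constraints given by Boolean formulas or linear inequalities, together with linear unary functions, give MWBS and ZOIP. Clauses, viewed as 0–1 valued functions, give MCWS. The restriction of MCWS to clauses with $k$ literals is denoted MCW$k$S, and the restriction of MWBS to 3-CNF formulas is denoted MWB3S.

DEFINITION 1. A *selector* for $\Gamma$ is an instance of MAX($\Gamma$) with solutions $\sigma_1,\sigma_2,\sigma_3$ such that:

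- **(S1)** for some variables $x_1,x_2,x_3$ and labels $a\ne b$, one has $\sigma_i(x_j)=b$ if $i=j$ and $\sigma_i(x_j)=a$ otherwise;
- **(S2)** every other solution is strictly worse than each $\sigma_i$;
- **(S3)** the values of $\sigma_1,\sigma_2,\sigma_3$ are not all equal.

A selector may have variables besides $x_1,x_2,x_3$.

## 3. Fundamental Results Regarding Completeness and Selectors

Proposition 1 records what completeness implies. Its proof uses the idea of Papadimitriou and Steiglitz (1977) that improving a known solution can answer an NP-complete question.

PROPOSITION 1. *A complete problem $B$ is NP-hard, and it has a stable neighborhood function if and only if P = NP.*

*Proof.* Consider the NPO problem whose instance is a formula $F$ of length $n$. Its solutions are the strings $0y$ with $y\in\{0,1\}^n$, of value 0, and the strings $1w$ with $w$ satisfying $F$, of value 1. Transform it to $B$. By (T3) and (T4), all $q(0y)$ are globally optimal if $F$ is unsatisfiable, and none is otherwise. Hence $B$ is NP-hard.

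Suppose that a stable neighborhood function has at most $r(n)$ L-locals on $f(F)$, where $r$ is a polynomial. For large $n$, search the neighborhoods of $r(n)+1$ distinct solutions $q(0y)$. An improvement is found exactly when $F$ is satisfiable, so P = NP. Conversely, if P = NP, an optimal solution can be computed and made the sole neighbor of every solution. □

The next construction is a form of the indicator problem of constraint satisfaction (see Jeavons et al., 1997). Given solutions $\sigma_1,\dots,\sigma_r$ of an instance $J$, put $\pi(v)=(\sigma_1(v),\dots,\sigma_r(v))$. The *collapse* of $J$ along these solutions has variable set $P=\pi(V)\subseteq D^r$, and is obtained by replacing each $v$ by $\pi(v)$ in every term.

A map $h:P\to D$ is a solution of the collapse exactly when $h\circ\pi$ is a solution of $J$, and the two have the same value. The correspondence $h\mapsto h\circ\pi$ is injective and takes the $i$th coordinate projection to $\sigma_i$. The assignment $h\circ\pi$ is also written $h(\sigma_1,\dots,\sigma_r)$.

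PROPOSITION 2. *Suppose that $\Gamma$ has no selector, and let $\sigma_1,\sigma_2,\sigma_3$ be solutions of an instance of MAX($\Gamma$) that satisfy (S1) and (S3). Then there is a map $h:D^3\to D$ such that $h(\sigma_1,\sigma_2,\sigma_3)$ is a solution, differs from all three, and is at least as good as the worst of them.*

*Proof.* In the collapse, the three projections satisfy (S1) and (S3), so they violate (S2). Take a solution $h$ that witnesses the violation, and extend it arbitrarily to $D^3$. □

PROPOSITION 3. *If $\Gamma$ has a selector, then it has one with at most $d^3$ variables. Whether a finite language has a selector is decidable from the tables of its functions.*

*Proof.* The collapse of a selector along $\sigma_1,\sigma_2,\sigma_3$ is a selector on some $P\subseteq D^3$, with the projections as its three solutions.

For finite $\Gamma$, try each $P$ on which the projections satisfy (S1). List all applications of functions of $\Gamma$ to variables in $P$ that are finite under all three projections. A selector on $P$ may be assumed to use exactly this list. Indeed, repeated terms can be merged, and adding a listed term with weight zero can only remove other solutions. The solution set is now fixed. Condition (S2), together with a choice of one strict inequality for (S3), is a finite system of strict linear inequalities in nonnegative weights, and its feasibility is decidable. □

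Proposition 4 shows that (S1) cannot be avoided in a large set of assignments. It is a case of the multivalued shattering bound of Füredi and Sali (2012). The induction is included to fix the constant. Say that $X\subseteq D^N$ *$\{a,b\}$-shatters* a set $S$ of coordinates if its projection to $S$ contains $\{a,b\}^S$.

PROPOSITION 4. *If $X\subseteq D^N$ and $|X|>(N+1)^{d(d-1)}$, then $X$ $\{a,b\}$-shatters three coordinates for some $a\ne b$. In particular, three members of $X$ satisfy (S1).*

*Proof.* Assign an integer $k_{ab}\ge0$ to each unordered pair of distinct labels, and let $\kappa$ be the sum of these integers. Suppose that, for each pair, no $k_{ab}+1$ coordinates are $\{a,b\}$-shattered. The claim is that $|X|\le(N+1)^\kappa$, which is clear for $N=0$.

For $N\ge1$, let $X'$ be the projection of $X$ to the first $N-1$ coordinates. Let $X_{ab}$ consist of the members of $X'$ that extend within $X$ both by $a$ and by $b$. A member of $X'$ with $j$ extensions lies in $\binom j2\ge j-1$ of these sets, so $|X|\le|X'|+\sum|X_{ab}|$. If $k_{ab}=0$, then $X_{ab}$ is empty. Otherwise it satisfies the hypothesis with $k_{ab}$ reduced by one. At most $\kappa$ pairs have $k_{ab}>0$, so induction gives
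$$|X|\le N^\kappa+\kappa N^{\kappa-1}\le(N+1)^\kappa .$$
Taking every $k_{ab}=2$ proves the proposition. □

## 4. Languages that Yield Complete Problems

Theorem 1 shows that a selector suffices. Weighting the output bits of a computation by powers of two follows Krentel (1988), Ausiello et al. (1995), and Armstrong and Jacobson (2006).

THEOREM 1. *If $\Gamma$ has a selector $G$, then MAX($\Gamma$) is complete. If $G$ has only three solutions, then the maps $q$ can be taken to be bijections.*

*Proof.* Write 0 for $a$ and 1 for $b$. Let $c_i$ be the value of $\sigma_i$, indexed so that $c_1$ is largest and $c_2$ is smallest. Then $c_1>c_2$. Put $c=c_1+c_2+c_3$, and choose a rational $\gamma>0$ such that every other solution of $G$ has value at most $c_2-\gamma$.

Let $G(x,y,z)$ be a copy of $G$ in which $x_1,x_2,x_3$ are renamed $x,y,z$ and all other variables are new. Define the block
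$$T(x,y,z)=G(x,y,z)+G(y,z,x)+G(z,x,y).$$
Call a solution of the block *proper* if each copy receives one of $\sigma_1,\sigma_2,\sigma_3$.

If $(x,y,z)$ is a 0–1 vector with sum one, the three copies see its 1 in three different positions. It therefore has exactly one proper extension, of value $c$, and every other feasible extension has value at most $c-\gamma$. For any other $(x,y,z)\in D^3$, no copy can receive a $\sigma_i$, and every feasible extension has value at most $3(c_2-\gamma)\le c-\gamma$.

Now let $I$ be an instance of a problem $A\in\mathrm{NPO}$. Choose $L$, polynomial in $|I|$, so that the numerators and denominators of its objective values are at most $2^L$ in absolute value. Distinct values differ by at least $4^{-L}$. Hence the nonnegative integers
$$\mu(s)=\lfloor 4^L(m_A(I,s)+2^L)\rfloor$$
order the solutions exactly as $m_A$ does, and they have at most $\ell=3L+2$ bits. Encode each solution $s$ by the string $s10\cdots0$ of a fixed polynomial length. In polynomial time, build a circuit of AND and NOT gates with an output $v$ that recognizes these encodings and outputs $y_0,\dots,y_{\ell-1}$ that give the bits of $\mu(s)$.

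Describe the circuit by equations in 0–1 variables, with one variable for each wire.

1. The equations $e+o+o'=1$, $e+o'+o''=1$, and $e+o+o''=1$ force $e=1$ and $o=o'=o''=0$.
2. Each wire $y$ receives a complement $\bar y$ through $y+\bar y+o=1$. This also implements NOT gates.
3. An AND gate with inputs $x,y$ and output $z$ receives new variables $z',z'',z'''$ and the equations
$$z+z'+\bar x=1,\qquad z+z''+\bar y=1,\qquad z'+z''+z'''=1.$$
For each value of $(x,y)$ these have exactly one solution, and in it $z=xy$.
4. The equation $v+o+o'=1$ forces $v=1$.

The solutions of this system correspond bijectively to those of $I$. Let $E$ be the number of equations, and introduce a block $T(x,y,z)$ for each equation $x+y+z=1$. Let $G_j$ denote the copy $G(y_j,\bar y_j,o)$ inside the block $T(y_j,\bar y_j,o)$, on the same variables. Define
$$f(I)=M\sum_{\text{blocks}}T+\sum_{j=0}^{\ell-1}2^jG_j,\qquad M=2^\ell(c_1-c_2)/\gamma .$$

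Let $q(s)$ be the unique solution that encodes $s$ and is proper in every block. The image of $q$ consists of all solutions that are proper in every block, so (T1) and (T2) hold. Under $q(s)$, the copy $G_j$ has value $c_1$ if $y_j=1$ and value $c_2$ otherwise. Thus $q(s)$ has value
$$MEc+(2^\ell-1)c_2+(c_1-c_2)\mu(s),$$
which gives (T3). A solution outside the image has value at most
$$M(Ec-\gamma)+(2^\ell-1)c_1<MEc+(2^\ell-1)c_2,$$
which gives (T4). If $G$ has only three solutions, every solution of $f(I)$ is proper in every block, so $q$ is onto. □

The earlier completeness results now follow from selectors on three variables.

- For **MWB3S** and **MWBS**, exclude the five vectors of $\{0,1\}^3$ whose sum is not one by five clauses, and maximize $x_1+2x_2+3x_3$.
- For **ZOIP**, use the same objective subject to $1\le x_1+x_2+x_3\le1$.
- For **MCW3S** and **MCWS**, give the five clauses weight 2, and give weight 1 to the clause that is false only at $(1,0,0)$.
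- For **weighted independent set**, take a triangle with vertex weights $1,2,3$.

Theorem 2 is the converse. By Propositions 2 and 4, if there is no selector, then any sufficiently long polynomial list of solutions with distinct values contains three from which a fourth is easily computed. The proof builds a problem in which every fourth solution reveals a new satisfying assignment.

Two known devices are used. Graphs of polynomials form the cover-free families of Kautz and Singleton (1964), and related families prevent forgery in signature schemes (Reyzin and Reyzin, 2002). The final counting argument is of the kind used by Ko (1983) and Krajíček et al. (1991).

THEOREM 2. *If MAX($\Gamma$) is complete and $\Gamma$ has no selector, then NP ⊆ P/poly.*

*Proof.* **Step 1: an auxiliary problem.** An instance of TABLE SAT is a $p\times p$ table of Boolean formulas $F_{u,v}$, where $p$ is prime and $u,v\in\mathbb Z_p$. Put $e=\lceil p/3\rceil$. A solution, written in a fixed format, consists of a polynomial $g(u)=\sum_{i<e}g_iu^i$ over $\mathbb Z_p$ and a satisfying assignment of $F_{u,g(u)}$ for every $u$. Its value is the integer $\sum_{i<e}g_ip^i$, where $0\le g_i<p$. This problem is in NPO. Let $(f,q)$ be a neighborhood transformation from it to MAX($\Gamma$).

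Say that a solution *uses* the cells $(u,g(u))$. Two distinct polynomials agree at no more than $e-1$ points, and $3(e-1)<p$. Hence:

$(*)$ If four solutions have distinct polynomials, then each uses a cell that the other three do not use.

Let $U_n$ be the set of formulas of bit length $n$ with exactly one satisfying assignment, and let $p\le2n$ be the least prime that is at least $n$. Let $N(n)$ be a polynomial bound on the number of variables of $f(I)$ for $p\times p$ tables $I$ with entries of length $n$. Put
$$K=(N(n)+1)^{d(d-1)}+1.$$
Since $K$ is polynomial in $n$, one has $K<p^e$ for all large $n$. Only such $n$ are considered. A table with entries in $U_n$ has exactly one solution $s_j$ of each value $j=0,\dots,p^e-1$.

**Step 2: recovering one assignment from the others.** The following procedure receives a table $I$, a target cell, and satisfying assignments for all other cells. It considers every triple of values in $\{1,\dots,K\}$ whose polynomials avoid the target cell. It builds the three corresponding solutions and applies $q$ to them. It then applies every map $h:D^3\to D$ coordinatewise to the three images. Whenever the result is a solution in the image of $q$, it inverts $q$ and checks whether it has obtained a satisfying assignment for the target cell. There are at most $K^3d^{d^3}$ trials, so the running time is polynomial in $n$.

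*For every table with entries in $U_n$, the procedure succeeds for at least one target cell.* To prove this, apply Proposition 4 to $q(s_1),\dots,q(s_K)$. Three of them, say $q(s_i),q(s_j),q(s_k)$, satisfy (S1). Their values are distinct by (T3). Proposition 2 therefore gives a fourth solution
$$\sigma=h(q(s_i),q(s_j),q(s_k))$$
that is at least as good as the worst of the three. In particular, $\sigma$ is strictly better than $q(s_0)$, so by (T4) it lies in the image of $q$. Thus $\sigma=q(s_l)$ for some $l\notin\{i,j,k\}$. By $(*)$, the solution $s_l$ uses a cell that $s_i,s_j,s_k$ do not use. With that cell as its target, the procedure tries this triple and this $h$, and succeeds.

**Step 3: polynomial advice.** Put $t=p^2$. Say that a set $Y\subseteq U_n$ of size $t-1$ *solves* $F\in U_n\setminus Y$ if the procedure succeeds when the table lists $Y\cup\{F\}$ in lexicographic order and the target is the cell of $F$. By Step 2, every $t$-element subset of $U_n$ has a member that is solved by the others.

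Let $W\subseteq U_n$ have size $w\ge t$. There are at least $\binom wt$ pairs $(Y,F)$ within $W$ such that $Y$ solves $F$. Some $Y\subseteq W$ therefore solves at least
$$\binom wt\Big/\binom w{t-1}=\frac{w-t+1}{t}$$
members of $W\setminus Y$. Delete these members and $Y$ from $W$. This removes at least $w/t$ formulas.

Start from $W=U_n$ and repeat. Since $2^n(1-1/t)^{tn}<1$, fewer than $t$ formulas remain after at most $tn$ rounds. The advice lists the chosen sets $Y$, the remaining formulas, and the satisfying assignments of all of them. Its length is polynomial in $n$.

Given a formula $F$ of length $n$, look it up in the advice, and also run the procedure with each listed $Y$. Accept only if a satisfying assignment of $F$ is found. This gives polynomial size circuits that accept every uniquely satisfiable formula and reject every unsatisfiable one.

Valiant and Vazirani (1986) give a randomized polynomial time map that preserves unsatisfiability and takes a satisfiable formula to a uniquely satisfiable one with at least inverse polynomial probability. Compose it with these circuits, repeat until the error on inputs of length $n$ is below $2^{-n}$, and fix the random bits as in Adleman (1978). This puts SAT in P/poly. □

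Theorems 1 and 2 and Proposition 3 together give the main result. The last condition below follows because a selector uses only finitely many functions.

COROLLARY 1. *Assume NP ⊄ P/poly. For every language $\Gamma$, finite or infinite, over a domain of size $d$, the following are equivalent:*

1. *MAX($\Gamma$) is NPO-complete with respect to neighborhood transformations.*
2. *$\Gamma$ has a selector.*
3. *$\Gamma$ has a selector with at most $d^3$ variables.*
4. *MAX($\Gamma'$) is complete for some finite $\Gamma'\subseteq\Gamma$.*

*For finite $\Gamma$, these conditions are decidable.*

The next theorem gives a large family in which NP-hardness and completeness coincide. A language is *finite-valued* if its functions never take the value $-\infty$. Call it *rigid* if some instance has a unique optimal solution and that solution uses every label. For example, a single arc shows that the language of weighted directed cut is rigid.

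Let $\Gamma_c$ consist of the functions obtained from those of $\Gamma$ by fixing any subset of the arguments to labels. The proof uses the following result of Thapper and Živný (2016; Lemma 6 and Theorem 6 of the arXiv version), stated here for maximization. Let $\Gamma$ be finite and finite-valued, and suppose that each label occurs in every optimal solution of some instance. Then either MAX($\Gamma$) is solvable in polynomial time, or there are labels $a\ne b$ and an instance $H(x,y)$ over $\Gamma_c$ whose optimal solutions restrict on $(x,y)$ to exactly $(a,b)$ and $(b,a)$.

THEOREM 3. *Let $\Gamma$ be finite, finite-valued, and rigid. Then MAX($\Gamma$) is solvable in polynomial time or $\Gamma$ has a selector. Hence, if P ≠ NP, MAX($\Gamma$) is complete if and only if it is NP-hard.*

*Proof.* Rigidity implies the hypothesis of the quoted result, so suppose that $H$ exists. Collapse the instance that witnesses rigidity along its optimum. This gives an instance $R$ with variables $z_e$, $e\in D$, whose unique optimum is $z_e=e$. Fixing all variables except $z_e$ at their optimal labels gives a one-variable instance $u_e$ over $\Gamma_c$ that is maximized only at $e$. Scale so that $u_a(a)-u_a(b)=u_b(b)-u_b(a)=1$.

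Let $\alpha>0$ and $\beta>0$ be the amounts by which the optimum of $H$ falls when $(x,y)$ is fixed to $(a,a)$ and to $(b,b)$, respectively. Using new auxiliary variables in each copy of $H$, put
$$J=\sum_{1\le i<j\le3}H(x_i,x_j)+M\sum_{i=1}^3H(x_i,y_i)+\alpha\sum_{i=1}^3u_a(x_i).$$
For large $M$, every optimal solution has all $x_i\in\{a,b\}$. Up to a common constant, the best values with zero, one, two, and three of the $x_i$ equal to $b$ are
$$-3\alpha,\qquad-2\alpha,\qquad-2\alpha-\beta,\qquad-3\alpha-3\beta .$$
The optimal solutions of $J$ therefore form three nonempty classes $C_1,C_2,C_3$, where in $C_i$ the variable $x_i$ equals $b$ and the other two equal $a$.

To break ties, let $L=\sum_{v,e}\lambda_{v,e}u_e(v)$, where $v$ ranges over the variables of $J$. For two distinct assignments, the difference of their $L$-values is a nonzero linear form in $\lambda$. Choose positive rational $\lambda$ outside finitely many hyperplanes, so that $L$ is injective. Let $\sigma_i$ maximize $L$ on $C_i$, and choose $\kappa_i\ge0$ so that $L(\sigma_i)+\kappa_i$ does not depend on $i$.

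On $C_i$, the function $L'=L+\sum_j\kappa_ju_b(x_j)$ equals $L+\kappa_i$ plus a constant independent of $i$. For small $\varepsilon>0$, the optimal solutions of $J+\varepsilon L'$ are thus exactly $\sigma_1,\sigma_2,\sigma_3$. Adding a sufficiently small positive multiple of $u_b(x_1)$ gives a selector for $\Gamma_c$.

Finally, replace each fixed label $e$ by the variable $z_e$ and add a large multiple of $R$. Since all values are finite, every assignment with some $z_e\ne e$ becomes worse than all assignments with $z_e=e$ throughout. The result is a selector for $\Gamma$. The last assertion follows from Theorem 1 and Proposition 1. □

On the Boolean domain, hard constraints and non-rigid languages can be included as well.

THEOREM 4. *Assume P ≠ NP, and let $\Gamma$ be a finite language over $\{0,1\}$. Then MAX($\Gamma$) is complete if and only if*

1. *it is NP-hard,*
2. *some function in $\Gamma$ takes two different finite values, and*
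3. *some function in $\Gamma$ is not invariant under complementing all its arguments.*

*Proof.* Suppose that MAX($\Gamma$) is complete. Proposition 1 gives (1). An instance with just two solutions, of different values, transforms to an instance with at least two values and a unique optimum. The two values give (2). The unique optimum gives (3), since otherwise its complement would also be optimal.

Conversely, assume (1)–(3). Let $\mathcal C$ be the set of Boolean operations that, applied coordinatewise, preserve the set of optimal solutions of every instance. It contains the projections and is closed under composition.

For each $r$ there is an instance $R_r$ on the variable set $\{0,1\}^r$ whose optimal solutions are exactly the $r$-ary members of $\mathcal C$. Indeed, for each $r$-ary $h\notin\mathcal C$, choose an instance and $r$ optimal solutions whose image under $h$ is not an optimal solution. Collapse along them, and retain unused elements of $\{0,1\}^r$ as free variables. Every $r$-ary member of $\mathcal C$ is optimal for the result, and $h$ is not. Let $R_r$ be the sum of these instances.

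The set $\mathcal C$ contains no constant operation, since a fixed constant assignment would then be optimal for every feasible instance, contrary to (1).

It does not contain AND, OR, or the ternary majority operation either. Each of these generates, for every $r\ge3$, an $r$-ary operation satisfying
$$h(y,x,\dots,x)=h(x,y,x,\dots,x)=\dots=h(x,\dots,x,y).$$
Members of $\mathcal C$ also preserve feasible sets, as is seen by setting all weights to zero. When such operations of every arity $r\ge3$ preserve all feasible sets and all optimal sets, the polynomial size Sherali–Adams $(2,3)$ relaxation is exact (Thapper and Živný, 2017, Lemma 2.9 and Theorem 3.3). Exactness extends to positive rational weights by scaling and to zero weights by continuity. This would contradict (1).

Nor does $\mathcal C$ contain negation. If it did, the optimal solutions of $R_1$ would be the identity and negation. By (3), there are $\varphi\in\Gamma$ and a tuple $s$ with $\varphi(s)>\varphi(\bar s)$. Read $s$ as a tuple of variables of $R_1$ and add $\varphi(s)$ with a small positive weight. The identity becomes the unique optimum, a contradiction.

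By the classification of Post (1941), a Boolean clone without constants, negation, AND, OR, and majority has no ternary members other than the projections and possibly $x\oplus y\oplus z$.

By (2), choose $\varphi\in\Gamma$ and tuples $s,t$ with $\varphi(s)>\varphi(t)>-\infty$, and put $\delta=\varphi(s)-\varphi(t)$. Let $\varphi_i$ be $\varphi$ applied to the tuple of variables of $R_3$ that the $i$th projection maps to $t$ and the other two projections map to $s$. The operation $x\oplus y\oplus z$ maps this tuple to $t$. The sum $\varphi_1+\varphi_2+2\varphi_3$ therefore falls below $4\varphi(s)$ by $\delta,\delta,2\delta$ at the projections, and by $4\delta$ at $x\oplus y\oplus z$. For small $\varepsilon>0$, the instance
$$R_3+\varepsilon(\varphi_1+\varphi_2+2\varphi_3)$$
is a selector, with the three unit vectors as $x_1,x_2,x_3$. Theorem 1 completes the proof. □

## 5. The Number of Unavoidable L-Locals

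If P ≠ NP, Proposition 1 rules out a polynomial bound on the number of L-locals for a complete problem. This section determines the asymptotic number for MCW$k$S, assuming NP ≠ RP.

For a Boolean function $\chi$, let $\mathrm{Inf}_i(\chi)=\Pr[\chi(x)\ne\chi(x^i)]$. Here $x$ is uniform and $x^i$ is $x$ with its $i$th bit flipped. Harsha et al. (2014) prove that if $\chi$ is the sign of a real polynomial of degree at most $k$ in $r$ Boolean variables, then
$$\sum_i\mathrm{Inf}_i(\chi)\le3r^{1-2^{-k}}.\tag{1}$$

THEOREM 5. *Fix $k\ge2$ and put $\tau_k=1-2^{2-k}$.*

*(a) MCW$k$S has a polynomially computable neighborhood function with at most*
$$\left(\tau_k+12(\log_2n)^{-2^{-k}}\right)2^n$$
*L-locals on every instance with $n\ge2$ variables.*

*(b) Let $k\ge3$ and $\varepsilon>0$. If some polynomially computable neighborhood function has at most $(\tau_k-\varepsilon)2^n$ L-locals on every instance with sufficiently many variables $n$, then NP = RP.*

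*Proof.* (a) Expand the objective as a multilinear polynomial $m$ of degree at most $k$. Join two variables by an edge if they occur together in a monomial with nonzero coefficient. Compute a maximal matching of this graph, and put $t=\lceil\log_2n\rceil$.

Suppose that the matching has fewer than $t$ edges. Its endpoints meet every edge, so $m$ becomes affine once they are assigned. Trying their at most $4n^2$ assignments finds a global optimum in polynomial time. Make this optimum the only neighbor of every assignment. Then there are no L-locals.

Otherwise keep $t$ matching edges, and let $Z$ be the set of their endpoints. Let the neighbors of $x$ be the $4^t\le4n^2$ assignments that agree with $x$ outside $Z$. Let $\chi$ be the indicator function of the local optima. Once the variables outside $Z$ are fixed, $\chi$ indicates the maximizers of a polynomial of degree at most $k$. Subtracting a number just below the maximum shows that (1) applies. Averaging over the fixed variables gives
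$$\sum_{i\in Z}\mathrm{Inf}_i(\chi)\le3(2t)^{1-2^{-k}}.$$

For a kept edge $\{i,j\}$, the polynomial $\Delta=\partial^2m/\partial x_i\partial x_j$ is nonzero, multilinear, and of degree at most $k-2$. Choose one of its monomials of highest degree. After any assignment to the variables outside that monomial, $\Delta$ remains a nonzero function of at most $k-2$ bits. Hence $\Pr[\Delta(x)\ne0]\ge2^{2-k}$.

If $\Delta(x)\ne0$, then $m$ is not constant on $x,x^i,x^j,(x^i)^j$. These four assignments are neighbors of one another, so they are not all local optima. Thus $\chi(x)=0$, or $\chi$ differs on one of the pairs $(x,x^i)$, $(x,x^j)$, $(x^i,(x^i)^j)$. It follows that
$$2^{2-k}\le\Pr[\chi(x)=0]+2\,\mathrm{Inf}_i(\chi)+2\,\mathrm{Inf}_j(\chi).$$
Averaging over the $t$ disjoint edges yields
$$\Pr[\chi(x)=1]\le\tau_k+\frac6t(2t)^{1-2^{-k}}=\tau_k+12(2t)^{-2^{-k}},$$
which proves (a).

(b) Any function $\psi$ of $k$ bits is, up to an additive constant, a nonnegatively weighted sum of $k$-clauses: give weight $\max\psi-\psi(y)$ to the clause that is false only at $y$. Hence every integer polynomial of degree at most $k$ in $n\ge k$ variables is, up to a constant, the objective of an MCW$k$S instance on the same variables. That instance can be built in polynomial time.

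Consider the NP-complete question of whether a graph has a cut with at least $B$ edges. Add isolated vertices so that the graph is sufficiently large, and form the instance with objective
$$m(x,z)=z_1\cdots z_{k-2}\,\bigl(2\,\mathrm{cut}(x)-2B+1\bigr).$$
The assignments with $z_1\cdots z_{k-2}=0$ have value zero and make up a fraction $\tau_k$ of all assignments. If no such cut exists, all of them are globally optimal. If one exists, none of them is, so at least $\varepsilon2^n$ of them have a better neighbor.

Draw a uniform assignment, and accept if $z_1\cdots z_{k-2}=0$ and the neighborhood search improves it. This never accepts a no-instance and accepts a yes-instance with probability at least $\varepsilon$. Therefore NP = RP. □

COROLLARY 2. *Assume NP ≠ RP, and let $\varepsilon>0$. Every polynomially computable neighborhood function for MWBS, MCWS, or ZOIP has infinitely many instances on which more than a fraction $1-\varepsilon$ of the solutions are L-locals.*

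*Proof.* Choose $k\ge3$ with $\tau_k>1-\varepsilon$. For MCWS, apply Theorem 5(b).

The selectors given above for MWBS and ZOIP have only three solutions. By Theorem 1, MCW$k$S transforms to either problem with $q$ bijective. A polynomially computable neighborhood function $\eta$ pulls back to $q^{-1}(\eta(f(I),q(s)))$, which is polynomially computable and has the same fraction of L-locals. Since $f(I)$ has $2^n$ solutions, finitely many exceptional instances can affect only finitely many $n$. Theorem 5(b) applies again. □

## 6. Conclusion and Future Directions

This paper has extended the completeness of three particular problems to a criterion for all weighted constraint problems over finite domains. The results are as follows.

1. A selector implies completeness under neighborhood transformations. Unless NP ⊆ P/poly, it is also necessary.
2. If P ≠ NP, then completeness coincides with NP-hardness for finite languages that are rigid and finite-valued. For finite Boolean languages, the only NP-hard exceptions come from constant objectives and complementation symmetry.
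3. Unless NP = RP, the best worst-case fraction of L-locals for MCW$k$S is asymptotically $1-2^{2-k}$, and no fraction below one can be guaranteed for MWBS, MCWS, or ZOIP.

Several questions remain. It is open whether P ≠ NP suffices for Corollary 1 over every domain. The proof of necessity identifies variables, so it does not cover planar or bounded-degree restrictions. It also needs efficient translation of solutions, and so it does not classify completeness under the weaker order transformations of Armstrong and Jacobson (2006). Finally, Theorem 5 shows that the fraction of L-locals for MCW2S can be made to tend to zero, but it leaves the best rate undetermined.

## References

Adleman, L. (1978), Two theorems on random polynomial time, *Proceedings of the 19th IEEE Symposium on Foundations of Computer Science*, 75–83.

Armstrong, D.E. (2002), A local search algorithm approach to analyzing the complexity of discrete optimization problems, Ph.D. Dissertation, University of Illinois, Urbana, IL.

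Armstrong, D.E. and Jacobson, S.H. (2006), Analyzing the complexity of finding good neighborhood functions for local search algorithms, *Journal of Global Optimization* 36, 219–236.

Ausiello, G., Crescenzi, P. and Protasi, M. (1995), Approximate solution of NP optimization problems, *Theoretical Computer Science* 150, 1–55.

Bulatov, A.A. (2017), A dichotomy theorem for nonuniform CSPs, *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, 319–330.

Cohen, D.A., Cooper, M.C., Jeavons, P.G. and Krokhin, A.A. (2006), The complexity of soft constraint satisfaction, *Artificial Intelligence* 170, 983–1016.

Creignou, N., Khanna, S. and Sudan, M. (2001), *Complexity Classifications of Boolean Constraint Satisfaction Problems*, SIAM, Philadelphia.

Füredi, Z. and Sali, A. (2012), Optimal multivalued shattering, *SIAM Journal on Discrete Mathematics* 26, 737–744. arXiv:1109.1748.

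Harsha, P., Klivans, A. and Meka, R. (2014), Bounding the sensitivity of polynomial threshold functions, *Theory of Computing* 10, 1–26. arXiv:0909.5175.

Hastings, M.B. (2016), Local maxima and improved exact algorithm for MAX-2-SAT, arXiv:1610.07100.

Jeavons, P., Cohen, D. and Gyssens, M. (1997), Closure properties of constraints, *Journal of the ACM* 44, 527–548.

Karp, R.M. and Lipton, R.J. (1980), Some connections between nonuniform and uniform complexity classes, *Proceedings of the 12th ACM Symposium on Theory of Computing*, 302–309.

Kautz, W.H. and Singleton, R.C. (1964), Nonrandom binary superimposed codes, *IEEE Transactions on Information Theory* 10, 363–377.

Ko, K. (1983), On self-reducibility and weak P-selectivity, *Journal of Computer and System Sciences* 26, 209–221.

Kolmogorov, V., Krokhin, A. and Rolínek, M. (2017), The complexity of general-valued CSPs, *SIAM Journal on Computing* 46, 1087–1110.

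Kozik, M. and Ochremiak, J. (2015), Algebraic properties of valued constraint satisfaction problem, *Proceedings of ICALP 2015*, 846–858.

Krajíček, J., Pudlák, P. and Takeuti, G. (1991), Bounded arithmetic and the polynomial hierarchy, *Annals of Pure and Applied Logic* 52, 143–153.

Krentel, M.W. (1988), The complexity of optimization problems, *Journal of Computer and System Sciences* 36, 490–509.

Lagerkvist, V. and Nordh, G. (2019), On the strength of uniqueness quantification in primitive positive formulas, arXiv:1906.07031.

Papadimitriou, C.H. and Steiglitz, K. (1977), On the complexity of local search for the traveling salesman problem, *SIAM Journal on Computing* 6, 76–83.

Post, E.L. (1941), *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton University Press, Princeton.

Reyzin, L. and Reyzin, N. (2002), Better than BiBa: short one-time signatures with fast signing and verifying, *Proceedings of ACISP 2002*, 144–153.

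Rödl, V. and Tovey, C.A. (1987), Multiple optima in local search, *Journal of Algorithms* 8, 250–259.

Thapper, J. and Živný, S. (2016), The complexity of finite-valued CSPs, *Journal of the ACM* 63, Article 37. arXiv:1210.2987.

Thapper, J. and Živný, S. (2017), The power of Sherali–Adams relaxations for general-valued CSPs, *SIAM Journal on Computing* 46, 1241–1279. arXiv:1606.02577.

Valiant, L.G. and Vazirani, V.V. (1986), NP is as easy as detecting unique solutions, *Theoretical Computer Science* 47, 85–93.

Zhuk, D. (2020), A proof of the CSP dichotomy conjecture, *Journal of the ACM* 67, Article 30.
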